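# A short proof of the differential stability formulas for convex optimization problems under inclusion constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An and Yen [Appl. Anal. 2015;94:108–128] computed the subdifferential and the singular subdifferential of the optimal value function of a convex program under an inclusion constraint, at any parameter where the value is finite and attained. They assume that the objective function is finite at an interior point of the graph of the constraint map, or finite and continuous at a point of that graph. This note gives a short proof of their theorem under the same regularity conditions. Both formulas are reduced to a single inequality, which is obtained by applying the algebraic Hahn–Banach theorem to one explicit sublinear functional. No sum rule, intersection rule, separation theorem, or conjugate duality is used. The argument is valid in arbitrary real topological vector spaces. Comparisons with the earlier proofs are given.

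**Keywords:** parametric convex programming; inclusion constraint; optimal value function; subdifferential; singular subdifferential; coderivative; Hahn–Banach theorem

**AMS Subject Classifications:** 49J53; 90C25; 90C31; 46A22

## 1. Introduction

The optimal value of a parametric program is often a nonsmooth function of the parameter, even when the data are smooth. One therefore tries to express its subgradients through the objective function and the constraints. For problems under inclusion constraints, results of this kind were obtained by Aubin [1, p.335] for closed convex data in Hilbert spaces, and by Mordukhovich et al. [2] for nonconvex data in Banach spaces.

An and Yen [3, Theorem 4.2] found exact formulas for the subdifferential and the singular subdifferential in the convex case. Their theorem is set in Hausdorff locally convex spaces. It needs one of two regularity conditions, (a) or (b) below, and no closedness assumptions. They deduce the first formula from the Moreau–Rockafellar theorem, and the second by applying the first to an auxiliary problem. Geometric treatments of the subdifferential formula were given by Mordukhovich and Nam [4], Mordukhovich et al. [5], and Cuong et al. [6]. These rest on convex separation and the calculus of normal cones built from it.

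Our aim is to prove the whole theorem of An and Yen without that calculus. A coefficient $\lambda\in\{0,1\}$ in front of the objective function lets us handle both formulas at once. Membership in the left-hand side then says that a certain convex function is nonnegative on the graph of the constraint map. Membership in the right-hand side says that a certain explicit functional $p$ has a continuous linear minorant. The first property, together with (a) or (b), makes $p$ finite, sublinear, and bounded above near the origin, so the Hahn–Banach theorem supplies the minorant.

The formulas are due to An and Yen. The technique of building a sublinear functional from convex data is classical, and the closest instance we know is in Simons [7]. The contribution of this note is the direct, simultaneous derivation of the two formulas.

Section 2 fixes the notation. Section 3 contains the theorem and its proof. Section 4 compares the proof with earlier ones and identifies the ideas taken from them.

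## 2. Preliminaries

Throughout, $X$ and $Y$ are real topological vector spaces with topological duals $X^*$ and $Y^*$. They need not be Hausdorff or locally convex. We identify $(X\times Y)^*$ with $X^*\times Y^*$, and put $\overline{\mathbb R}=[-\infty,+\infty]$ and $\inf\emptyset=+\infty$.

### 2.1. Normal cones and coderivatives

The *normal cone* to a convex set $\Omega\subset X$ at $\bar x\in\Omega$ is
$$N(\bar x;\Omega)=\{x^*\in X^*\mid \langle x^*,x-\bar x\rangle\le 0\ \ \forall x\in\Omega\}.$$
A map $G:X\rightrightarrows Y$ is *convex* if $\operatorname{gph}G=\{(x,y)\mid y\in G(x)\}$ is convex. Its *coderivative* at $(\bar x,\bar y)\in\operatorname{gph}G$ is given by
$$D^*G(\bar x,\bar y)(y^*)=\{x^*\in X^*\mid (x^*,-y^*)\in N((\bar x,\bar y);\operatorname{gph}G)\}.$$

### 2.2. Subdifferentials

For $h:X\to\overline{\mathbb R}$, put $\operatorname{dom}h=\{x\mid h(x)<+\infty\}$ and $\operatorname{epi}h=\{(x,t)\in X\times\mathbb R\mid t\ge h(x)\}$. We call $h$ *proper* if $\operatorname{dom}h\neq\emptyset$ and $h$ never equals $-\infty$. If $h$ is convex and finite at $\bar x$, its *subdifferential* and *singular subdifferential* there are
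$$\partial h(\bar x)=\{x^*\in X^*\mid \langle x^*,x-\bar x\rangle\le h(x)-h(\bar x)\ \ \forall x\in X\},$$
$$\partial^\infty h(\bar x)=\{x^*\in X^*\mid (x^*,0)\in N((\bar x,h(\bar x));\operatorname{epi}h)\}.$$
For $\lambda\in\{0,1\}$, let $\partial^{[\lambda]}h(\bar x)$ be the set of $x^*\in X^*$ such that
$$\langle x^*,x-\bar x\rangle\le\lambda\,(t-h(\bar x))\quad\text{for all }(x,t)\in X\times\mathbb R\text{ with }t>h(x).\tag{2.1}$$
Letting $t\downarrow h(x)$ shows that $\partial^{[1]}h(\bar x)=\partial h(\bar x)$. Also $\partial^{[0]}h(\bar x)=\partial^\infty h(\bar x)$, since both sets are defined by $\langle x^*,x-\bar x\rangle\le0$ for all $x\in\operatorname{dom}h$. Neither identity requires $h$ to be proper.

### 2.3. Optimal value function

Given $G:X\rightrightarrows Y$ and $\varphi:X\times Y\to\overline{\mathbb R}$, the *optimal value function* and the *solution map* are
$$\mu(x)=\inf\{\varphi(x,y)\mid y\in G(x)\},\qquad M(x)=\{y\in G(x)\mid \varphi(x,y)=\mu(x)\}.$$
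For real $t$, the definition of the infimum gives
$$t>\mu(x)\iff t>\varphi(x,y)\ \text{ for some }y\in G(x).\tag{2.2}$$
In particular, $\mu$ is convex when $G$ and $\varphi$ are.

## 3. Differential stability via the Hahn–Banach theorem

We quote only one result, the Hahn–Banach theorem in its basic algebraic form.

**Theorem 3.1** (See [8, Theorem 3.2], applied to the zero subspace). *Let $E$ be a real vector space and let $p:E\to\mathbb R$ be sublinear, that is, $p(w_1+w_2)\le p(w_1)+p(w_2)$ and $p(tw)=tp(w)$ for $t>0$. Then there is a linear functional $\ell$ on $E$ with $\ell\le p$.*

For Hausdorff locally convex spaces, the next statement is exactly [3, Theorem 4.2]. As in [3], continuity at a point includes finiteness there.

**Theorem 3.2.** *Suppose that $G:X\rightrightarrows Y$ is convex, that $\varphi:X\times Y\to\overline{\mathbb R}$ is proper and convex, and that one of the following conditions holds:*

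(a) *some point $z^0\in\operatorname{dom}\varphi$ lies in $\operatorname{int}(\operatorname{gph}G)$;*

(b) *$\varphi$ is continuous at some point $z^0\in\operatorname{gph}G$.*

*If $\mu(\bar x)$ is finite and $\bar y\in M(\bar x)$, then*
$$\partial\mu(\bar x)=\bigcup_{(x^*,y^*)\in\partial\varphi(\bar x,\bar y)}\{x^*+D^*G(\bar x,\bar y)(y^*)\},\tag{3.1}$$
$$\partial^\infty\mu(\bar x)=\bigcup_{(x^*,y^*)\in\partial^\infty\varphi(\bar x,\bar y)}\{x^*+D^*G(\bar x,\bar y)(y^*)\}.\tag{3.2}$$
*In particular, the right-hand sides are the same for all $\bar y\in M(\bar x)$.*

*Proof.* Put $C=\operatorname{gph}G$, $D=\operatorname{dom}\varphi$, and $\bar z=(\bar x,\bar y)\in C\cap D$. Take $\lambda=1$ for (3.1) and $\lambda=0$ for (3.2). Fix $u^*\in X^*$ and define a convex function $f:D\to\mathbb R$, with $f(\bar z)=0$, by
$$f(z)=\lambda\,(\varphi(z)-\varphi(\bar z))-\langle u^*,x-\bar x\rangle,\qquad z=(x,y)\in D.$$

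*The left-hand side.* By (2.1), (2.2), and $\mu(\bar x)=\varphi(\bar z)$, the inclusion $u^*\in\partial^{[\lambda]}\mu(\bar x)$ means that $\langle u^*,x-\bar x\rangle\le\lambda(t-\varphi(\bar z))$ whenever $z=(x,y)\in C$ and $t>\varphi(z)$. Equivalently,
$$f(z)\ge0\qquad\forall z\in C\cap D.\tag{3.3}$$

*The right-hand side.* It contains $u^*$ if and only if some $(x^*,y^*)\in\partial^{[\lambda]}\varphi(\bar z)$ satisfies $(u^*-x^*,-y^*)\in N(\bar z;C)$. In terms of $w^*=(x^*-u^*,y^*)$, these two inclusions read
$$\langle w^*,z-\bar z\rangle\le f(z)\quad\forall z\in D,\qquad\qquad\langle w^*,\bar z-c\rangle\le0\quad\forall c\in C.$$
Adding them gives
$$\langle w^*,z-c\rangle\le f(z)\qquad\forall z\in D,\ \forall c\in C,\tag{3.4}$$
and we recover them from (3.4) by taking $c=\bar z$ and $z=\bar z$, respectively. So $u^*$ belongs to the right-hand side if and only if (3.4) holds for some $w^*\in(X\times Y)^*$.

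*The two sides agree.* Taking $c=z$ in (3.4) gives (3.3). Conversely, assume (3.3), and for $w\in X\times Y$ set
$$p(w)=\inf\{\,s f(z)\mid w=s(z-c),\ s>0,\ z\in D,\ c\in C\,\}.$$
This functional has three properties.

(i) *It is bounded above near $0$.* For $w$ near $0$, under (a) the representation $w=z^0-(z^0-w)$ gives $p(w)\le f(z^0)$. Under (b), the representation $w=(z^0+w)-z^0$ gives $p(w)\le f(z^0+w)\le f(z^0)+1$.

(ii) *It is positively homogeneous and subadditive.* Rescaling $s$ gives $p(tw)=tp(w)$ for $t>0$, so $p<+\infty$ everywhere by (i). If $w_i=s_i(z_i-c_i)$ for $i=1,2$, put
$$s=s_1+s_2,\qquad z=\frac{s_1z_1+s_2z_2}{s}\in D,\qquad c=\frac{s_1c_1+s_2c_2}{s}\in C.$$
Then $w_1+w_2=s(z-c)$ and $sf(z)\le s_1f(z_1)+s_2f(z_2)$. Taking infima gives $p(w_1+w_2)\le p(w_1)+p(w_2)$.

(iii) *It is finite.* Since $s(z-c)=0$ forces $z=c\in C\cap D$, (3.3) gives $0\le p(0)\le p(w)+p(-w)$. Hence $p(w)>-\infty$.

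Theorem 3.1 now provides a linear functional $w^*\le p$. By (i), it is bounded on a symmetric neighborhood of $0$, hence continuous. Finally, $\langle w^*,z-c\rangle\le p(z-c)\le f(z)$ for all $z\in D$ and $c\in C$, which is (3.4). $\square$

The following example shows why the proof must allow $\mu$ to take the value $-\infty$ away from $\bar x$.

*Example 3.1.* Let $X=Y=\mathbb R$ and $\varphi(x,y)=y$. Let $G(x)=\mathbb R$ for $x>0$, $G(0)=[0,+\infty)$, and $G(x)=\emptyset$ for $x<0$. The graph of $G$ is convex but not closed, and both (a) and (b) hold. Here $\mu(0)=0$, $M(0)=\{0\}$, and $\mu(x)=-\infty$ for $x>0$. Hence $\partial\mu(0)=\emptyset$ and $\partial^\infty\mu(0)=(-\infty,0]$.

Since $N((0,0);\operatorname{gph}G)=(-\infty,0]\times\{0\}$, the right-hand sides of (3.1) and (3.2) are $D^*G(0,0)(1)=\emptyset$ and $D^*G(0,0)(0)=(-\infty,0]$, as the theorem predicts.

## 4. Comparisons with earlier proofs

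### 4.1. Comparison with the proof of An and Yen [3]

The proof in [3] first identifies subgradients of $\mu$ with subgradients $(u^*,0)$ of the sum of $\varphi$ and the indicator function of $\operatorname{gph}G$. Our condition (3.3) with $\lambda=1$ is the same elementary observation. The substantial step in [3] is then delegated to the Moreau–Rockafellar theorem [9, p.47–50]. The usual proof of that theorem produces an interior point of an epigraph, separates two convex sets in a space with one more dimension, excludes a vertical hyperplane, and normalizes. The separation theorem is in turn deduced from Theorem 3.1 by means of a Minkowski gauge. Items (i)–(iii) replace all of these steps, including the construction of the gauge.

For (3.2), An and Yen follow a suggestion of their referee. They replace $\varphi$ by the indicator function of its domain, identify the new optimal value function, verify (a) or (b) again, and apply (3.1). Our choice $\lambda=0$ expresses the same idea but needs no second argument. Viewing $\partial h$ and $\partial^\infty h$ as two slices of the normal cone to $\operatorname{epi}h$, as (2.1) does, is standard in variational analysis; see [10].

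### 4.2. Comparison with the geometric proofs [5,6]

In [5], the subdifferential formula (Theorem 7.2) comes from Proposition 7.1 and the sum rule of Theorem 6.1. That calculus is built on a convex extremal principle and intersection rules for support functions and normal cones (Theorems 3.5–3.7).

In [6], which works in vector spaces without topology, the route from the Hahn–Banach theorem passes through:

- separation (Theorem 2.4);
- extremal systems (Theorem 3.2);
- the normal cone intersection rule (Theorem 3.3);
- the coderivative and subdifferential sum rules (Theorem 4.2 and Corollary 4.3).

The formula is then reached in Theorem 6.1. Those papers develop a full calculus and cover regularity conditions not considered here. For Theorem 3.2 itself, none of their intermediate results is needed. The verification that $p$ is sublinear takes the place of the corresponding verification for the gauge, which occurs in the first link of such a chain.

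### 4.3. Comparison with duality and sandwich arguments

In locally convex spaces, the implication from (3.3) to (3.4) is a known instance of convex duality; see [11], [12, Theorem 2.7.1], and [7, Theorem 7]. Indeed, $p$ is the positively homogeneous hull of the classical perturbation function $w\mapsto\inf\{f(z)\mid z\in D,\ z-w\in C\}$.

Functionals defined by such an infimum appear in Simons's proof of his extension of König's sandwich theorem [7, Theorem 4], and the averaging in (ii) is the one used there. To reach his Theorem 7, Simons first chooses a continuous seminorm, proves a sandwich inequality for it, and then forms an auxiliary sublinear functional from the seminorm and the data. Here $p$ is formed from the data alone. This removes the seminorm and the sandwich inequality, and with them the need for local convexity.

The one quoted theorem cannot be replaced by a weaker principle, as the following observation shows.

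**Claim.** *Formula* (3.1) *under condition* (b), *even restricted to normed spaces, implies Theorem 3.1 without any use of the axiom of choice.*

Indeed, let $p:E\to\mathbb R$ be sublinear. Then $q(w)=\max\{p(w),p(-w)\}$ is a seminorm, and $|p(w)-p(w')|\le q(w-w')$. So $p$ induces a continuous sublinear function $\tilde p$ on the normed space $Y=E/q^{-1}(0)$. Take $X=\{0\}$, $G(0)=\{0\}$, and $\varphi(0,y)=\tilde p(y)$. Condition (b) holds and $0\in\partial\mu(0)$, so (3.1) forces $\partial\tilde p(0)\neq\emptyset$. Any element of this set, composed with the quotient map, is a linear minorant of $p$.

## References

Result numbers for [5–7] refer to the arXiv versions.

[1] Aubin J-P. Optima and equilibria. An introduction to nonlinear analysis. 2nd ed. New York (NY): Springer; 1998.

[2] Mordukhovich BS, Nam NM, Yen ND. Subgradients of marginal functions in parametric mathematical programming. Math. Program. Ser. B. 2009;116:369–396.

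[3] An DTV, Yen ND. Differential stability of convex optimization problems under inclusion constraints. Appl. Anal. 2015;94:108–128.

[4] Mordukhovich BS, Nam NM. Geometric approach to subdifferential calculus. 2015. arXiv:1504.06004.

[5] Mordukhovich BS, Nam NM, Rector RB, Tran T. Variational geometric approach to generalized differential and conjugate calculi in convex analysis. Set-Valued Var. Anal. 2017;25:731–755. arXiv:1606.08749.

[6] Cuong DV, Mordukhovich BS, Nam NM. Extremal systems of convex sets with applications to convex calculus in vector spaces. 2020. arXiv:2003.12899.

[7] Simons S. The asymmetric sandwich theorem. 2011. arXiv:1108.5604.

[8] Rudin W. Functional analysis. 2nd ed. New York (NY): McGraw-Hill; 1991.

[9] Ioffe AD, Tihomirov VM. Theory of extremal problems. Amsterdam: North-Holland; 1979.

[10] Rockafellar RT, Wets RJ-B. Variational analysis. Berlin: Springer; 1998.

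[11] Rockafellar RT. Conjugate duality and optimization. Philadelphia (PA): SIAM; 1974.

[12] Zălinescu C. Convex analysis in general vector spaces. River Edge (NJ): World Scientific; 2002.
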